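# Distribution-Free Monotone Shrinkage for Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone shrinkage multiplies the coefficients of ordered, orthonormalized features by a decreasing sequence of factors. We prove an oracle inequality for predicting a new response that requires no model beyond exchangeability. The features may be fixed, or they may be principal components computed from the training and test covariates together. The competitors are all monotone shrinkage predictors fitted to the whole training sample, damped at test points whose leverage exceeds a fixed level below one. With $n$ observations, $p\le n$ features and bounded responses, a randomized predictor has mean squared error within $O(n^{-2/3}\log^3 n)$ of the best competitor. It solves one convex quadratic program per test point. The remainder is $O(p^{1/3}n^{-1}\log^3 n)$ if all leverages are $O(p/n)$. Both rates are optimal up to logarithms, and the first is optimal even for independent observations. For exchangeable data, some dependence on leverage is unavoidable. At the cost of one more logarithm, a second predictor adapts to the number of features that the competitor uses. The upper bounds follow from a leave-one-out inequality that holds for every response vector.

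## 1 INTRODUCTION

Many regression problems have a large number of weak features and an external indication of which ones matter most. Ma, Foster and Stine [2015] study this situation in the model
$$Y=X\beta+\epsilon,\qquad X^TX=I_p,\qquad \epsilon\sim N(0,\sigma^2I_n),\tag{1}$$
with known $\sigma^2$ and independent normal priors on the coefficients. They choose decreasing shrinkage factors by the Pool-Adjacent-Violators algorithm. In terms of error per observation, their estimator comes within $O(\sigma^2\sqrt p/n)$ of the best monotone shrinkage estimator, whether or not the order is correct.

Their application asks for more than this theorem provides. They regress log prices of 7384 real estate listings on 1500 principal components of word counts, and they measure error on held-out listings. There is little reason to expect a linear mean, normal errors or a constant variance in such data. Moreover, the theorem concerns the design points used for fitting. When $p$ is a fixed fraction of $n$, error at those points and error at a new point differ in the leading term.

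In this paper we show that the best monotone shrinkage can be matched at a new point without any of the structure in (1). For exchangeable data with responses bounded by $B$, and $p\le n$, we construct a predictor satisfying
$$\text{risk}\ \le\ \text{risk of the best monotone shrinkage}+O\!\left(B^2\,\frac{d^{1/3}\log^3 n}{n}\right).$$
Here $d\le n+1$ is an upper bound on $n+1$ times the largest leverage, so $d$ is of order $p$ for balanced designs. The competitors use all $n$ observations. They are damped at test points of very high leverage, and the implied constant depends only on the damping level. We also prove matching lower bounds, up to logarithms.

**Earlier work.** Oracle inequalities for ordered shrinkage go back to Kneip [1994] and Beran and Dümbgen [1998]. Leung and Barron [2006], Dalalyan and Salmon [2012] and Bellec and Yang [2019] give sharp results for aggregating linear smoothers. Peng, Li and Yang [2023] treat averages of nested least squares fits, which form the same class as monotone shrinkage. Ghosh et al. [2025] obtain fast rates for minimizers of Stein's unbiased risk estimate. These results concern error at the observed design points under a model for the noise.

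Choosing weights by leave-one-out error is due to Stone [1974] and was developed by Breiman [1996]. Hansen and Racine [2012] prove its asymptotic optimality for least squares fits under moment and leverage conditions. Our predictor is a modification of theirs. For new design points, Goldenshluger and Tsybakov [2001] obtain sharp adaptation with independent features. Ando and Komaki [2023] and Chen, Jiang and Zhang [2026] analyze model averaging in random matrix models.

Two distribution-free approaches are available. Forster and Warmuth [2002] attain excess risk $O(B^2p/n)$ over the best linear function, a bound that does not vanish when $p\asymp n$. Alternatively, one can hold out $m$ observations and aggregate on them (Tsybakov [2003]). The competitors are then trained on only $n-m$ observations, which costs order $m/n$ already for least squares with Gaussian features and $p\asymp n$. Even a hold-out error of $m^{-2/3}$ would therefore give only $n^{-2/5}$ in total.

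**Method.** We set the missing response to zero and minimize leave-one-out error plus a randomly centered quadratic penalty. The randomness hides the effect of the imputation. This device combines objective perturbation (Chaudhuri, Monteleoni and Sarwate [2011]; Kifer, Smith and Thakurta [2012]) with noise on a binary tree (Dwork et al. [2010]; Chan, Shi and Song [2011]). Both come from differential privacy. The new ingredient is a bound on the total influence of all responses, valid for every design because the fits are ordered. Up to logarithms, noise of size $T$ costs $T$ and leaves a total instability of $d/T^2$. Balancing the two gives the cube root.

Section 2 defines the competitors and the predictor. Section 3 proves the oracle inequality and states the lower bounds. Section 4 removes the need to choose $p$. Section 5 gives examples, Section 6 concludes, and the Appendix contains the remaining proofs.

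## 2 ADAPTIVE MONOTONE SHRINKAGE FOR PREDICTION

### 2.1 Model Formulation

Let $N=n+1$. There are $N$ units $(u_i,y_i)$, with covariates $u_i$ in an arbitrary space and real responses $y_i$. We observe all covariates and $y_1,\dots,y_n$, and we predict $y_N$. Throughout, $\|\cdot\|$ denotes the Euclidean or operator norm, and $C$ is an absolute constant that may change from line to line.

Let $X$ be an $N\times p$ matrix of ordered features computed from the covariates. Let $S_k$ be the projection onto the span of its first $k$ columns. We call this the *projection case*. It is the main instance of the following definition.

**Definition 1** (Ordered smoothers). *A sequence of ordered smoothers consists of symmetric $N\times N$ matrices*
$$0=S_0\preceq S_1\preceq\cdots\preceq S_p\preceq I$$
*that are measurable functions of $(u_1,\dots,u_N)$. Permuting the units must permute the rows and columns of each $S_k$ in the same way.*

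Write $\ell_{ki}=(S_k)_{ii}$ for the leverage. In the projection case with $\ell_{ki}<1$, least squares on the first $k$ features, fitted without unit $i$, predicts
$$\frac{1}{1-\ell_{ki}}\sum_{j\ne i}(S_k)_{ij}y_j$$
at unit $i$. Fix a cap $\Lambda\ge1$ on the first factor and define
$$\gamma_{ki}=\min\Big\{\frac1{1-\ell_{ki}},\Lambda\Big\},\qquad (A_k)_{ij}=\gamma_{ki}(S_k)_{ij}\,1\{j\ne i\}.\tag{2}$$
Thus $(A_ky)_i$ is exactly the least squares prediction unless $\ell_{ki}>1-1/\Lambda$, in which case it is damped toward zero. With $\Lambda=2$, for example, only leverages above one half are affected.

A **monotone shrinkage predictor** is $A_w=\sum_{k=0}^p w_kA_k$, where $w$ is a probability vector. To see the reason for the name, orthonormalize the features in order on the training sample. The $k$th least squares fit keeps the first $k$ coefficients. The mixture therefore multiplies the $j$th coefficient by $c_j=\sum_{k\ge j}w_k$, and every sequence $1\ge c_1\ge\dots\ge c_p\ge0$ arises in this way.

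Our bounds involve an observable measure of complexity. Put $\kappa_0=1$ and, for $k\ge1$,
$$\kappa_k=(\Lambda_k^4d_k)^{1/3},\qquad \Lambda_k=\max_i\gamma_{ki},\qquad d_k=\begin{cases}\max\{1,N\max_i\ell_{ki}\}&\text{in the projection case,}\\ N&\text{otherwise.}\end{cases}$$
The sequence $\kappa_k$ is nondecreasing and at most $\Lambda^{4/3}N^{1/3}$. We also put $\lambda=\lceil\log_2(N+p)\rceil$.

### 2.2 Dyadic Coordinates

For $1\le b\le p$, let $2^{\nu(b)}$ be the largest power of two dividing $b$. Consider the $p$ integer intervals $J=(b-2^{\nu(b)},b]$. They fall into at most $\lambda$ levels according to length, and intervals in one level are disjoint. The binary expansion of $k$ writes $(0,k]$ as a disjoint union of at most $\lambda$ of them. Let $\phi_k\in\{0,1\}^p$ indicate the intervals used, with $\phi_0=0$, and set
$$\mathcal K_k=\operatorname{conv}\{\phi_0,\dots,\phi_k\}.$$

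For any matrix sequence with $M_0=0$, write $M_J=M_b-M_a$ when $J=(a,b]$. For $v\in\mathbb R^p$, write $M(v)=\sum_Jv_JM_J$. Then $M(\phi_k)=M_k$. Hence the monotone shrinkage predictors are exactly the matrices $A(\alpha)$ with $\alpha\in\mathcal K_p$. For $\xi\sim N(0,I_p)$,
$$\max_{\alpha\in\mathcal K_p}\|\alpha\|^2\le\lambda,\qquad E\max_{\alpha\in\mathcal K_p}\langle\xi,\alpha\rangle\le\sqrt{2\lambda\log(p+1)}\le2\lambda.\tag{3}$$

### 2.3 Perturbed Leave-One-Out Predictor

Define
$$R(\alpha)=I-A(\alpha),\qquad L(\alpha;y)=\|R(\alpha)y\|^2,\qquad L_k^*(y)=\min_{\alpha\in\mathcal K_k}L(\alpha;y).$$
Let $y^{i,t}$ be $y$ with its $i$th entry replaced by $t$. Let $\operatorname{clip}$ denote coordinatewise truncation to $[-1,1]$. Given $T>0$, we predict the response of unit $i$ as follows.

*Step 1.* Divide the observed responses by $\max_{j\ne i}|y_j|$. If this maximum is zero, predict zero.

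*Step 2.* Draw $\xi\sim N(0,I_p)$ and compute
$$\hat\alpha^{(i)}=\arg\min_{\alpha\in\mathcal K_p}\ L(\alpha;y^{i,0})+T\|\alpha-\xi\|^2.\tag{4}$$

*Step 3.* Return $\hat y_i=\operatorname{clip}\big((A(\hat\alpha^{(i)})y^{i,0})_i\big)$, on the original scale.

Problem (4) is a convex quadratic program in $p+1$ weights on the simplex. We run it only for $i=N$, but the analysis considers the whole vector $\hat y=(\hat y_1,\dots,\hat y_N)$. By Jensen's inequality, our upper bounds also hold for the nonrandom predictor obtained by averaging over $\xi$.

## 3 ORACLE RISK PROPERTIES

### 3.1 Stability under Imputation

The first lemma bounds the effect of moving a Gaussian vector by an amount that depends on the vector itself.

**Lemma 3.1.** *Let $U:\mathbb R^p\to\mathbb R^p$ be bounded and Lipschitz, and suppose that $\xi\mapsto\xi+U(\xi)$ is a bijection. Put*
$$\varrho=|\det(I+\nabla U)|\exp\big(-\langle\xi,U\rangle-\|U\|^2/2\big).$$
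*For $\xi\sim N(0,I_p)$ and bounded measurable $f$, we have $Ef(\xi)=E[f(\xi+U(\xi))\varrho]$. Moreover,*
$$E(\sqrt\varrho-1)^2\le E\|U\|^2+11\,E\|\nabla U\|_F^2.$$

The second lemma is where the order is used. For an $N\times N$ matrix $M$, define
$$g(M,y)=\big(\langle A_Jy,My\rangle\big)_J\in\mathbb R^p,\qquad \sigma_i(M)=\sup_{|t|\le1}\|g(M,y^{i,t})-g(M,y)\|.$$
Since $\nabla_\alpha L(\alpha;y)=-2g(R(\alpha),y)$, the quantity $\sigma_i$ measures the influence of one response on the gradient.

**Lemma 3.2.** *Let $\|y\|_\infty\le1$. For every $\alpha\in\mathcal K_p$ and $v\in\mathbb R^p$,*
$$\sum_i\sigma_i(R(\alpha))^2\le C\big\{\lambda\,(L(\alpha;y)-L_p^*(y))+\lambda^3\kappa_p^3\big\},\tag{5}$$
$$\sum_i\sigma_i(A(v))^2\le C\big\{\lambda\|A(v)y\|^2+\lambda^6\kappa_p^3\|v\|^2\big\}.\tag{6}$$

Both lemmas are proved in the Appendix.

### 3.2 Oracle Property for Every Response Vector

**Proposition 3.1.** *Let $\|y\|_\infty\le1$ and $T\ge\lambda^2\kappa_p$, and omit the rescaling in Step 1. If $\alpha^*$ minimizes $L(\cdot\,;y)$ on $\mathcal K_p$, then*
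$$E_\xi\|y-\hat y\|^2\le L_p^*(y)+C\lambda T,\qquad E_\xi\|\hat y-\operatorname{clip}(A(\alpha^*)y)\|^2\le C\lambda T.$$

*Proof:* Let $\alpha(\xi)$ solve (4) with the complete vector $y$ in place of $y^{i,0}$. We compare every $\hat\alpha^{(i)}$ with this one solution. Write $L(\alpha)=L(\alpha;y)$ and $L^*=L_p^*(y)$.

*Cost of the perturbation.* Compare the objective at $\alpha(\xi)$ and at $\alpha^*$, and take expectations. By (3), $EL(\alpha(\xi))-L^*\le5\lambda T$. Also, $A(\alpha^*)y$ is the projection of $y$ onto a convex set that contains $A(\alpha(\xi))y$. Hence
$$E\|A(\alpha(\xi)-\alpha^*)y\|^2\le EL(\alpha(\xi))-L^*\le5\lambda T.\tag{7}$$

*Derivative of the solution.* A point $\alpha\in\mathcal K_p$ equals $\alpha(\xi)$ if and only if
$$\xi-\alpha+g(R(\alpha),y)/T\ \text{ lies in the normal cone of }\mathcal K_p\text{ at }\alpha.\tag{8}$$
Apply this at $\xi$ and $\xi'$, and put $v=\alpha(\xi)-\alpha(\xi')$. Monotonicity of the normal cone gives
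$$\|v\|^2+\|A(v)y\|^2/T\le\langle\xi-\xi',v\rangle.$$
So $\alpha(\cdot)$ is Lipschitz. Letting $\xi'$ approach $\xi$ along each coordinate, summing, and integrating by parts, we obtain
$$E\sum_J\Big(\|\partial_J\alpha\|^2+\frac{\|A(\partial_J\alpha)y\|^2}{T}\Big)\le E\operatorname{div}\alpha=E\langle\xi,\alpha(\xi)\rangle\le2\lambda.\tag{9}$$

*Imputation as a change of noise.* Define the affine map
$$\Delta_i(\alpha)=g(R(\alpha),y)-g(R(\alpha),y^{i,0}),$$
and put $U_i(\xi)=\Delta_i(\alpha(\xi))/T$. By (8) and its counterpart for $y^{i,0}$,
$$\alpha(\xi)=\alpha\quad\Longleftrightarrow\quad\hat\alpha^{(i)}\big(\xi+\Delta_i(\alpha)/T\big)=\alpha.$$
Thus $\xi\mapsto\xi+U_i(\xi)$ is a bijection, with inverse $\xi\mapsto\xi-\Delta_i(\hat\alpha^{(i)}(\xi))/T$. Lemma 3.1 supplies a density $\varrho_i$ such that
$$Ef(\hat\alpha^{(i)}(\xi))=E[f(\alpha(\xi))\varrho_i].$$

Put $h_i^2=E(\sqrt{\varrho_i}-1)^2$. Since $g$ is linear in its matrix argument,
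$$\|U_i\|\le\sigma_i(R(\alpha(\xi)))/T,\qquad \|\partial_JU_i\|\le\sigma_i(A(\partial_J\alpha))/T.$$
The matrices on the right do not depend on $i$. We can therefore sum with Lemma 3.2 and then use (7) and (9):
$$\sum_ih_i^2\le\frac C{T^2}\Big\{\lambda^2T+\lambda^3\kappa_p^3+\lambda\big(\lambda T+\lambda^6\kappa_p^3\big)\Big\}\le C\lambda T.\tag{10}$$

*Transfer of the loss.* Write $\varrho_i-1=(\sqrt{\varrho_i}-1)^2+2(\sqrt{\varrho_i}-1)$. For any $f$ with $|f|\le4$, this gives
$$Ef(\hat\alpha^{(i)})\le Ef(\alpha(\xi))+Ef(\alpha(\xi))^2+5h_i^2.\tag{11}$$
Let $m_i(\alpha)=\operatorname{clip}((A(\alpha)y)_i)$. Because $A(\alpha)$ has zero diagonal, $\hat y_i=m_i(\hat\alpha^{(i)})$. Apply (11) to
$$f(\alpha)=(y_i-m_i(\alpha))^2-(y_i-m_i(\alpha^*))^2,$$
which satisfies $|f(\alpha)|\le4\min\{1,|(A(\alpha-\alpha^*)y)_i|\}$. Clipping does not increase the loss, so summing over $i$ yields
$$E\|y-\hat y\|^2\le EL(\alpha(\xi))+16E\|A(\alpha(\xi)-\alpha^*)y\|^2+5\sum_ih_i^2.$$
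The first claim follows from (7) and (10). For the second, apply (11) to $f=(m_i(\alpha)-m_i(\alpha^*))^2$, use $f^2\le4f$, and sum in the same way. □

### 3.3 Oracle Property under Exchangeability

Call weights $w$ *symmetric* if they are a permutation-invariant function of the $N$ units. Nonrandom weights are symmetric, including those chosen with knowledge of the distribution. So are weights computed from the eigenvalues of the pooled covariates.

**Theorem 3.1.** *Take any ordered smoothers and set $T=\lambda^2\kappa_p$. For every $y\in\mathbb R^N$,*
$$E_\xi\|y-\hat y\|^2\le L_p^*(y)+C\lambda^3\kappa_p\|y\|_\infty^2.\tag{12}$$
*If the units are exchangeable, then for all symmetric weights $w$,*
$$E(y_N-\hat y_N)^2\le E\big(y_N-(A_wy)_N\big)^2+\frac{C\lambda^3}{N}\,E\big[\kappa_p\|y\|_\infty^2\big].\tag{13}$$

*Proof:* The divisor in Step 1 equals $\|y\|_\infty$ for all but at most one index. That index contributes at most $4\|y\|_\infty^2$ to the loss. Applying Proposition 3.1 to $y/\|y\|_\infty$ gives (12), and the case $y=0$ is trivial.

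Both our predictor and $A_w$ are equivariant under permutations of the units. Under exchangeability, the expected loss of either at unit $N$ is therefore its expected total loss divided by $N$. Since $L_p^*(y)\le\|y-A_wy\|^2$, we obtain (13). □

**Corollary 3.1.** *Suppose that the units are exchangeable and $|y_i|\le B$. The remainder in (13) is at most*
$$CB^2\Lambda^{4/3}\lambda^3N^{-2/3}.$$
*In the projection case, if all leverages are at most $Dp/N$ for some $D\ge1$, it is at most*
$$CB^2\Lambda^{4/3}\lambda^3(Dp)^{1/3}/N.$$

**Remark 3.1.** *The leading constant in (13) is one. Any irreducible error can thus be subtracted from both sides, and the same inequality holds for excess risk. Nothing is assumed about the correctness of the order.*

### 3.4 Optimality of the Remainder

The *regret* of a predictor is its risk minus the infimum of the risks of the competitors. The next two results apply to every predictor, randomized or not.

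**Theorem 3.2.** *Fix any $\Lambda\ge1$.*

*(a) Let $1\le p\le N/2$. There are fixed features and a family of exchangeable laws, with $|y_i|\le1$ and all leverages at most $\min\{1/2,2p/N\}$, on which every predictor has worst-case regret at least $p^{1/3}/(CN)$ against nonrandom weights.*

*(b) Let $p=n$ be sufficiently large. There is a family of i.i.d. laws, with $|y_i|\le1$ and with pooled uncentered principal components as features, on which every predictor has worst-case regret at least $(N\log N)^{-2/3}/C$ against symmetric weights that depend only on the covariates.*

The proof is in the Appendix. We next show that the factor $\Lambda_p$ cannot be removed from $\kappa_p$.

**Proposition 3.2.** *Let $p<N$ be odd and $\Lambda\ge p+1$. There are fixed features and two exchangeable laws with $|y_i|\le1$ such that every predictor has regret at least $(p+1)/(8N)$ under one of them.*

*Proof:* Give labels $1,\dots,p+1$ to randomly chosen units. All other units have label zero and response zero. Use the features $1\{u=j\}-1\{u=p+1\}$ for $1\le j\le p$. At a unit with nonzero label, $A_p$ predicts $-s$, where $s$ is the sum of the other responses.

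Let the $p+1$ nonzero responses be uniform signs, conditioned to sum to $0$ under $P_0$ and to $\pm2$ under $P_1$. Condition on the test unit having a nonzero label.

- Under $P_0$, we have $|s|=1$ and $y_N=-s$, so $A_p$ has zero loss.
- Under $P_1$, the predictor $A_0$ has loss one. The event $|s|=1$ has probability at least $1/2$, and on it $y_N=s$.

Given $|s|=1$, the observed data have the same law in both cases. Put $t=-E[s\hat y_N\mid |s|=1]$. By Jensen's inequality, the two conditional regrets are at least $(1-t)^2$ and $(1+t)^2/2-1$. The larger of these is at least $1/8$. The conditioning event has probability $(p+1)/N$, and off it both competitors have zero loss. □

## 4 ADAPTATION TO THE NUMBER OF FEATURES

Theorem 3.1 charges for all $p$ features, even if the best competitor uses few of them. We now replace $\kappa_p$ by the complexity of the competitor. The construction compares successive scales, in the spirit of Lepski [1990].

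Rescale as in Step 1. For $s=0,\dots,\lambda$, put
$$k_s=\max\{k\le p:\kappa_k\le2^s\},\qquad T_s=\lambda^22^s,\qquad \theta_s=\lambda T_s.$$
Let $P_{si}$ be the prediction from Steps 2 and 3 using the first $k_s$ smoothers and $T=T_s$. For $s\ge1$, measure the benefit of scale $s$ by
$$G_s(y)=\min_{\mathcal K_{k_{s-1}}}\{L(\alpha;y)+T_s\|\alpha\|^2\}-\min_{\mathcal K_{k_s}}\{L(\alpha;y)+T_s\|\alpha\|^2\}.$$
Define
$$q_s(y)=\min\{1,e^{G_s(y)/\theta_s-2\lambda}\},\qquad q_{si}=\min_{|t|\le1}q_s(y^{i,t}).$$
A larger scale thus receives substantial weight only if it helps for every value of the missing response. Finally, set
$$Q_{0i}=P_{0i},\qquad Q_{si}=q_{si}P_{si}+(1-q_{si})Q_{s-1,i},$$
and return $\tilde y_i=Q_{\lambda i}$ on the original scale. This predictor does not use $y_i$. It requires a one-dimensional minimization at each scale in addition to the quadratic programs.

**Lemma 4.1.** *Let $\|y\|_\infty\le1$ and $q=q_s(y)$. If $G_s(y)\le4\lambda\theta_s$, then $\sum_i(q-q_{si})^2\le Cq^22^s$. Otherwise $q=1$, and $q_{si}=1$ for all but $C2^s$ indices.*

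**Theorem 4.1.** *For any ordered smoothers and every $y\in\mathbb R^N$,*
$$E_\xi\|y-\tilde y\|^2\le\min_{0\le k\le p}\big\{L_k^*(y)+C\lambda^4\kappa_k\|y\|_\infty^2\big\}.$$
*If the units are exchangeable, then for every $k$ and all symmetric weights supported on $\{0,\dots,k\}$, inequality (13) holds for $\tilde y_N$ with $\lambda^4$ and $\kappa_k$ in place of $\lambda^3$ and $\kappa_p$.*

*Proof:* As in Theorem 3.1, it suffices to prove the first claim for $\|y\|_\infty\le1$ without rescaling. Let $L_s=L^*_{k_s}(y)$, and let $a_s$ be the corresponding optimal fitted vector, clipped. Put $D_s=L_{s-1}-L_s$. The projection inequality and (3) give
$$\|a_s-a_{s-1}\|^2\le D_s,\qquad |G_s(y)-D_s|\le\theta_s.$$
Writing $q=q_s(y)$, we deduce that $(1-q)D_s\le3\lambda\theta_s$.

The proof of Proposition 3.1 uses $\lambda$ only as an upper bound on $\log_2(p+1)$. It therefore applies to the first $k_s$ smoothers and gives
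$$E\|y-P_s\|^2\le L_s+C\theta_s,\qquad E\|P_s-a_s\|^2\le C\theta_s.$$

Let $\rho_s^2=E\|Q_s-a_s\|^2$. By Minkowski's inequality and Lemma 4.1,
$$\rho_s\le\rho_{s-1}+C\sqrt{\theta_s}+(1-q)\sqrt{D_s}+2\Big(\sum_i(q-q_{si})^2\Big)^{1/2}\le\rho_{s-1}+C\sqrt{\lambda\theta_s}.$$
Since $\theta_s$ grows geometrically, $\rho_s^2\le C\lambda\theta_s$.

Now let $\mathcal L_s=E\|y-Q_s\|^2$. We claim that
$$\mathcal L_s\le q(L_s+C\theta_s)+(1-q)\mathcal L_{s-1}.\tag{14}$$
In the second case of Lemma 4.1, $Q_s$ and $P_s$ differ in at most $C2^s$ coordinates, which proves (14). In the first case, $E\|P_s-Q_{s-1}\|^2\le C\lambda\theta_s$. Use convexity of the loss in each coordinate and then replace $q_{si}$ by $q$. The replacement costs at most
$$4E\sum_i|q-q_{si}|\,|P_{si}-Q_{s-1,i}|\le Cq\sqrt{2^s\lambda\theta_s}\le Cq\theta_s,$$
so (14) holds again.

Fix a scale $r$. For $s\le r$, (14) gives $(\mathcal L_s-L_s)_+\le(\mathcal L_{s-1}-L_{s-1})_++C\lambda\theta_s$. Hence $\mathcal L_r\le L_r+C\lambda\theta_r$. For $s>r$, it gives
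$$(\mathcal L_s-L_r)_+\le(\mathcal L_{s-1}-L_r)_++q\,(C\theta_s-D_s)_+.$$
The last term vanishes unless $D_s\le C\theta_s$, and in that case $q\le Ce^{-2\lambda}$. These terms sum to at most $Ce^{-2\lambda}\theta_\lambda\le C$. Therefore $\mathcal L_\lambda\le L_r+C\lambda^42^r$.

Given $k$, take the smallest $r$ with $\kappa_k\le2^r$. If no such $r\le\lambda$ exists, then $\kappa_k>N$, and the claim follows from $\mathcal L_\lambda\le4N$. □

## 5 EXAMPLES

### 5.1 Principal Components of Text

Let $u_i$ be the word counts of document $i$, and let $X$ contain principal components computed from all $N$ documents. Tied eigenspaces can be entered together, so that Definition 1 holds. Theorem 3.1 then applies to any exchangeable corpus, with no condition on the vocabulary size, the spectrum or the tails of the counts. Subject to the damping in (2), the competitors include every principal components regression and all their averages. The same statement holds for kernel principal components and for eigenvectors of a graph built from the covariates.

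### 5.2 Fixed Features without Damping

Let the units be i.i.d. with $|y_i|\le B$, and take $\Lambda=2$. Suppose that the vector $x$ of the first $k$ features has a nonsingular second moment matrix $\Sigma$, that $x^T\Sigma^{-1}x\le Dk$ almost surely, and that $16Dk\log N\le N$.

By the matrix Chernoff bound (Tropp [2012]), the pooled Gram matrix dominates $N\Sigma/2$ except with probability at most $ke^{-N/(8Dk)}\le1/N$. On this symmetric event, $\ell_{ki}\le2Dk/N\le1/2$ for all $i$. No damping then occurs, and $\kappa_k^3\le32Dk$. Off the event our loss is at most $4B^2$.

Theorem 4.1 therefore shows that $\tilde y_N$ comes within
$$CB^2(Dk)^{1/3}\lambda^4/N$$
of every fixed average of the *ordinary* least squares predictors on at most $k$ features. This holds for all such $k$ at once.

### 5.3 More Features than Observations

Let $0\preceq K_1\preceq\dots\preceq K_p$ be the Gram matrices of an increasing sequence of kernels, and put $S_k=K_k(K_k+I)^{-1}$. These are ordered smoothers, although they need not commute. If $(K_p)_{ii}\le\Lambda-1$ for all $i$, Jensen's inequality gives $\ell_{ki}\le1-1/\Lambda$. Then $(A_ky)_N$ is the ordinary kernel ridge prediction from the $n$ training units.

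One example is ridge regression on the first $k$ of $p\gg n$ features. For exchangeable data with bounded responses, Corollary 3.1 matches the best average of these fits within $O(n^{-2/3}\log^3p)$.

## 6 CONCLUSIONS

The robustness of monotone shrinkage does not depend on the Gaussian linear model. For exchangeable data with bounded responses, and with competitors damped at high leverage, the best shrinkage profile can be matched at a new point without giving up any training data. Up to logarithms, the cost is the cube root of the effective dimension $d_p$ divided by the sample size, and this order cannot be improved.

The results have limits. The weights are recomputed for each test point, so the procedure does not return a single coefficient vector. Principal components must be computed with the test covariate included. Competitors whose weights depend asymmetrically on the training data are not covered. We have not optimized the constants, the logarithms or the exponent of $\Lambda$, and we report no experiments. Whether the unperturbed leave-one-out weights satisfy the same bound remains open.

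## 7 APPENDIX

### 7.1 Proof of Lemma 3.1

The identity is the change of variables formula for a bijective Lipschitz map. In particular $E\varrho=1$, so $E(\sqrt\varrho-1)^2=2E(1-\sqrt\varrho)$.

Put $M=\nabla U$ and $\zeta=\langle\xi,U\rangle-\operatorname{tr}M$. For Lipschitz $U$, the first and second order Stein identities (Bellec and Zhang [2021]) state that
$$E\zeta=0,\qquad E\zeta^2=E\|U\|^2+E\operatorname{tr}(M^2).$$
We claim that, almost everywhere,
$$1-\sqrt\varrho\le\tfrac12\zeta+\tfrac14\zeta^2+\tfrac14\|U\|^2+5\|M\|_F^2.$$
If $\|M\|_F>1/2$, the right side exceeds one, because $\zeta/2+\zeta^2/4\ge-1/4$. Otherwise, use the power series for the logarithm and $|\operatorname{tr}M^j|\le\|M\|_F^j$ for $j\ge2$. This gives $\log\det(I+M)\ge\operatorname{tr}M-\|M\|_F^2$. Hence
$$1-\sqrt\varrho\le-\tfrac12\log\varrho\le\tfrac12\zeta+\tfrac14\|U\|^2+\tfrac12\|M\|_F^2,$$
which proves the claim. Take expectations and use $\operatorname{tr}(M^2)\le\|M\|_F^2$. □

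### 7.2 Proof of Lemma 3.2

In this proof, write $\Lambda$ for $\Lambda_p$ and $d$ for $d_p$. Put $\varepsilon=\Lambda\max_i\ell_{pi}$. Then $\varepsilon\le\Lambda$, $N\varepsilon\le\Lambda d$, $N\varepsilon^2\le\Lambda^2d$ and $\operatorname{tr}S_p\le d$.

**Square sums of increments.** For a matrix sequence $M$ starting at zero, define the seminorm
$$[M]=\sup_{\|z\|=1}\max\Big\{\sum_J\|M_Jz\|^2,\ \sum_J\|M_J^Tz\|^2\Big\}^{1/2}.$$
By Cauchy–Schwarz, $\|M(v)\|\le[M]\,\|v\|$. We have $S_J^2\preceq S_J$, and the increments in one level sum to at most $S_p$. Thus
$$\sum_JS_J^2\preceq\lambda S_p,\qquad [S]\le\sqrt\lambda.\tag{15}$$

Write $A_k=S_k+W_k$, where
$$W_k=H_kS_k-V_k,\qquad H_k=\operatorname{diag}(\gamma_{ki}-1),\qquad V_k=\operatorname{diag}(\gamma_{ki}\ell_{ki}).$$
The diagonal sequences $H$ and $V$ increase from zero. Their entries are at most $\varepsilon$, since $\gamma_{ki}-1\le\gamma_{ki}\ell_{ki}$. Hence $[H],[V]\le\varepsilon\sqrt\lambda$.

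For $J=(a,b]$ we have $(HS)_J=H_JS_b+H_aS_J$. As in the Rademacher–Menshov argument, expand $S_b$ into at most $\lambda$ dyadic increments. For a unit vector $z$, this gives
$$\sum_J\|H_JS_bz\|^2\le\lambda\sum_{J,J'}\|H_JS_{J'}z\|^2\le\lambda^3\varepsilon^2,\qquad \sum_J\|H_aS_Jz\|^2\le\lambda\varepsilon^2.$$
For the transpose $S_bH_J+S_JH_a$, expand $H_a$ instead to get the same two bounds. Therefore
$$[W]\le3\lambda^{3/2}\varepsilon,\qquad [A]\le4\lambda^{3/2}\Lambda,\tag{16}$$
$$\sum_J\|A_J\|_F^2\le2\lambda\operatorname{tr}S_p+2N[W]^2\le20\lambda^3\Lambda^2d.\tag{17}$$
For $\alpha\in\mathcal K_p$, convexity also gives $\|W(\alpha)\|\le2\varepsilon$ and $\|R(\alpha)\|\le2\Lambda$.

**Total influence.** Let $M$ now be a single matrix. Let $e_i$ be the $i$th coordinate vector and put $\eta=t-y_i$, so that $|\eta|\le2$. The $J$th entry of $g(M,y^{i,t})-g(M,y)$ is
$$\eta(A_J^TMy)_i+\eta(M^TA_Jy)_i+\eta^2\langle A_Je_i,Me_i\rangle.$$
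It follows that
$$\sum_i\sigma_i(M)^2\le C\sum_J\big(\|A_J^TMy\|^2+\|M^TA_Jy\|^2+\|M\|^2\|A_J\|_F^2\big).$$
Suppose that $M=M'+M''$, where $M'$ is symmetric and commutes with every $S_k$. Then
$$A_J^TM=S_JM'+S_JM''+W_J^TM,\qquad M^TA_J=S_JM'+M''^TS_J+M^TW_J.$$
Using (15)–(17) and $\|y\|^2\le N$, we find
$$\sum_i\sigma_i(M)^2\le C\big\{\lambda\|S_p^{1/2}M'y\|^2+\lambda N\|M''\|^2+\lambda^3\Lambda^2d\|M\|^2\big\}.\tag{18}$$

**Case 1: general ordered smoothers.** Here $d=N$. Take $M'=0$ in (18). The bounds $\|R(\alpha)\|\le2\Lambda$ and $\|A(v)\|\le4\lambda^{3/2}\Lambda\|v\|$ give (5) and (6).

**Case 2: projections.** Nested projections commute. For $M=A(v)$, take $M'=S(v)$ and $M''=W(v)$. By (16),
$$N\|W(v)\|^2\le9\lambda^3\Lambda^2d\|v\|^2,\qquad \|S(v)y\|^2\le2\|A(v)y\|^2+2N\|W(v)\|^2.$$
So (18) gives (6).

For $M=R(\alpha)$, take $M'=I-S(\alpha)$ and $M''=-W(\alpha)$. Uniformly on $\mathcal K_p$,
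$$\big|L(\alpha;y)-\|(I-S(\alpha))y\|^2\big|\le4N(\varepsilon+\varepsilon^2)\le8\Lambda^2d.$$
Applying this at $\alpha$ and at $\phi_p$ gives
$$\|S_pM'y\|^2=\|(I-S(\alpha))y\|^2-\|(I-S_p)y\|^2\le L(\alpha;y)-L_p^*(y)+16\Lambda^2d.$$
Now (18) gives (5). □

### 7.3 Proof of Lemma 4.1

Drop the subscript $s$ from $T$, $\theta$ and $G$, and work with the first $k_s$ smoothers. Let $F=L(\cdot\,;y)+T\|\cdot\|^2$. Let $\alpha$ and $\alpha'$ minimize $F$ on $\mathcal K_{k_s}$ and $\mathcal K_{k_{s-1}}$, respectively. Both have loss at most $L^*_{k_s}(y)+\theta+G(y)$. Put $b_i=\sigma_i(R(\alpha))+\sigma_i(R(\alpha'))$. By (5),
$$\sum_ib_i^2\le C\{\lambda(G(y)+\theta)+\lambda^38^s\}.\tag{19}$$

Fix $i$ and $|t|\le1$, and let $\psi=L(\cdot\,;y^{i,t})-L(\cdot\,;y)$. The function $F+\psi$ is $2T$-strongly convex. The first order condition for $\alpha'$ therefore implies
$$\min_{\mathcal K_{k_{s-1}}}(F+\psi)\ge F(\alpha')+\psi(\alpha')-\frac{\|\nabla\psi(\alpha')\|^2}{4T}.$$
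The minimum of $F+\psi$ on $\mathcal K_{k_s}$ is at most $F(\alpha)+\psi(\alpha)$. Since $\psi$ is quadratic,
$$\psi(\alpha)-\psi(\alpha')=\tfrac12\langle\nabla\psi(\alpha)+\nabla\psi(\alpha'),\alpha-\alpha'\rangle\le2\sqrt\lambda\,b_i.$$
Consequently,
$$0\le\delta_i:=G(y)-\min_{|t|\le1}G(y^{i,t})\le2\sqrt\lambda\,b_i+b_i^2/T.$$
For any $z\ge\theta=\lambda T$, this gives
$$\min\{1,\delta_i^2/z^2\}\le9b_i^2/(Tz).\tag{20}$$

Suppose that $G(y)\le4\lambda\theta$. We have $0\le q-q_{si}\le q\min\{1,\delta_i/\theta\}$. Summing (20) with $z=\theta$ and using (19) proves the first claim.

Suppose that $G(y)>4\lambda\theta$. Then $q=1$, and $q_{si}<1$ forces $\delta_i>G(y)/2$. Summing (20) with $z=G(y)/2$ shows that at most $C2^s$ indices have this property. □

### 7.4 Proof of Theorem 3.2

We use Assouad's method with beta priors. The covariate is a cell label in $\{0,1,\dots,p\}$, and the features are the indicators of cells $1,\dots,p$.

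- For (a), put $a=\lfloor N/p\rfloor$ and $M=1$. Place exactly $a$ units in each nonzero cell and the rest in cell zero, in uniformly random order. Order the features by label. The leverages are at most $1/a$.
- For (b), put $a=2$ and $M=\lceil4\log N\rceil$. Draw the labels independently and uniformly from $\{1,\dots,n\}$. Order the features by decreasing pooled count, breaking ties by label. These are uncentered principal components of the indicator matrix.

**The prior.** Split the labels into $K=\lceil(p/M^2)^{1/3}\rceil$ consecutive blocks of size at most $2p/K$. Let $\eta=\eta_0/(MK)$, where $\eta_0\le1/2$ is a small absolute constant. Draw $\omega$ uniformly from $\{0,1\}^K$, and for $j$ in block $b$ put
$$a_j=a\{1+\eta(b-1+\omega_b)\}.$$
This sequence is nondecreasing in $j$. Draw $(1+\mu_j)/2\sim\operatorname{Beta}(a_j/2,a_j/2)$ independently. Given the labels and $\mu$, responses are independent signs with mean $\mu_j$ in cell $j$, and they are zero in cell zero. The family of laws is indexed by $\mu$.

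Suppose that the test unit lies in cell $j\ge1$. Let $m$ be the pooled count of that cell and $s$ the sum of its other responses. The conditional mean of $y_N$, given $\omega$ and the observed data, is
$$y^*=\frac{s}{m-1+a_j}.$$
Put $y^*=0$ in cell zero. The Bayes risk of any predictor $\hat y$ exceeds that of $y^*$ by $E(\hat y-y^*)^2$.

**No predictor is close to $y^*$.** Let $\psi_1$ be the trigamma function. The Fisher information of $\operatorname{Beta}(t,t)$ is $\psi_1(t)-\psi_1(t+1/2)\le t^{-2}$. Flipping one coordinate of $\omega$ therefore changes the law of $\mu$ by Kullback–Leibler divergence at most $p\eta^2/K\le\eta_0^2$. Given the labels, it changes the law of the responses by at most $\eta_0$ in total variation.

In both designs, with probability at least $1/e$ the test unit lies in a nonzero cell with $m=a$. Condition on such labels. Then $Es^2\ge a/2$. Also $Es^4\le Ca^2$, because $E\mu_j^4\le3/a^2$. By the Paley–Zygmund inequality, $P(s^2\ge a/4)\ge\pi_0$ for an absolute constant $\pi_0>0$ and every $\omega$. Take $\eta_0\le\pi_0/2$.

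Flipping the bit for the test unit's block changes $y^*$ to a value $y^{**}$ with $|y^*-y^{**}|\ge|s|\eta/(9a)$. If $P$ and $P'$ are the two laws of the observed responses, then
$$E_P(\hat y-y^*)^2+E_{P'}(\hat y-y^{**})^2\ge\frac12\int(y^*-y^{**})^2\min(dP,dP')\ge\frac{\eta^2}{Ca}.$$
Averaging over the other bits and the labels gives
$$E(\hat y-y^*)^2\ge\eta^2/(Ca).\tag{21}$$
The right side is at least $p^{1/3}/(CN)$ in (a). In (b) it is at least $(N\log N)^{-2/3}/C$ for large $N$.

**Monotone shrinkage reproduces $y^*$.** By (2), the prediction in cell $j$ equals $y^*$ when that cell's shrinkage factor is
$$c(m,a_j)=\frac{\max\{m-1,m/\Lambda\}}{m-1+a_j}\in[0,1].$$
In (a), $m=a$ in every nonzero cell. Given $\omega$, these factors are nonrandom and nonincreasing in $j$. So (21) bounds the average regret from below, which proves (a).

In (b), $2\le a_j\le2+1/M$. For $1\le m\le M$, cross-multiplication gives
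$$\frac{m}{m+2+1/M}\ge\frac{m-1}{m+1},\qquad \frac{m+1}{m+2+1/M}\ge\frac m{m+1}.$$
Thus $c(m+1,2+1/M)\ge c(m,2)$. Give empty cells the factor zero. If all counts are below $M$, the factors are nonincreasing in the order of the features. Otherwise set every factor to zero. For large $N$, this exception has probability at most $n\binom NMn^{-M}\le N^{-3}$, so it raises the competitor's Bayes risk by at most $N^{-3}$. Together with (21), this proves (b). □
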